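# Scrambled nets, monotone regions, and the convex order

Claude

*Autonomous unpublished manuscript*

Lemieux showed, from the joint distribution of two of its points, that a scrambled $(0,m,2)$-net has variance no larger than Monte Carlo for functions monotone in each variable. In this paper, we ask what monotonicity implies about all $n=b^m$ points together. We prove that under nested uniform scrambling, the number of points on one side of a monotone curve has the same distribution for every $(0,m,2)$-net in base $b$. In the convex order, this count is dominated by the count from any stratification of the square into $n$ elementary intervals of equal area, and hence by the binomial count of Monte Carlo. Its Kolmogorov distance to the normal distribution is $O(b/\sigma)$, where $\sigma$ is its standard deviation, with no smoothness assumption on the curve. For all square-integrable monotone functions, we show that the variance is no larger than that of any such stratification. Examples show that the distribution can depend on the net for general monotone functions, and for boxes in dimension three.

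*Key words:* scrambled nets, monotone functions, convex order, negative dependence, Berry–Esseen bound

*MSC2020 subject classification:* 65C05, 11K38, 60E15, 60F05

---

## 1. Introduction.

The Monte Carlo (MC) method estimates an integral $\mu(f)$ over the unit cube by averaging $f$ over $n$ independent uniform points. The distribution of this average is well understood. In particular, when $f$ is the indicator of a set $A$, the number of points in $A$ is binomial. Randomized quasi-Monte Carlo methods use an estimator of the same form,

$$\hat\mu_n=\frac1n\sum_{i=1}^n f(\mathbf U_i),$$

with dependent points such as those of a scrambled net [15]. They are often much more accurate, but most of what is known about them for finite $n$ concerns the variance.

Lemieux [12] computed the joint distribution of two points chosen at random from a scrambled $(0,m,s)$-net. For $s=2$, she deduced that the variance is at most the MC variance whenever $f$ is monotone in each variable. Wiart, Lemieux and Dong [20] then proved pairwise negative orthant dependence for all $s$. The distribution of a pair thus has two notable features: it does not depend on the underlying net, and in the plane it compares favorably with independence on monotone functions.

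Our goal is to find out whether these two features extend from pairs to the whole sample. There are reasons for doubt. Two $(0,m,2)$-nets need not be scrambles of one another, in which case their scrambled versions have mutually singular distributions. Also, although Latin hypercube samples (the case $m=1$) are negatively dependent of all orders on anchored boxes [5], this fails on differences of such boxes, already in the plane [2]. It also fails on anchored boxes for a scheme that has the same pair distribution [21].

Our main results concern $(0,m,2)$-nets in any base $b$, digital or not, under nested uniform scrambling. Call a set a *monotone region* if its indicator is monotone in each variable.

First, the number $N(A)$ of points in a monotone region $A$ has the same distribution for all nets, namely its distribution under a net drawn uniformly from all $(0,m,2)$-nets (Theorem 1). The result extends to integrands that are additive on $A$ and on its complement.

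Secondly, $N(A)$ is dominated in the convex order by the count from every stratification into $n$ elementary intervals of area $1/n$, even one chosen with knowledge of $A$ (Theorem 3). This gives negative dependence of all orders on monotone regions. For arbitrary square-integrable monotone functions we obtain the same comparison for the variance, which strengthens [12, Proposition 12].

Thirdly, $N(A)$ satisfies a Berry–Esseen bound whose order in the standard deviation is optimal, uniformly over nets and monotone regions (Theorem 4). For comparison, the central limit theorem of Loh [14] holds in any dimension but requires a smooth integrand.

All three results rest on one observation. A planar net is encoded by $mb^{m-1}$ local permutations. Scrambling uses too few random permutations to make all of these independent, but it does make independent those that lie along any one monotone curve.

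The paper is organized as follows. Section 2 gives background and notation. Sections 3, 4 and 5 prove the three results in turn. Section 6 gives examples showing the role of our assumptions, and Section 7 concludes with a question that we leave open. Two technical proofs are in the appendix.

## 2. Background and notation.

Throughout, $b\ge2$ and $m\ge1$ are integers and $n=b^m$. Sets and functions on $[0,1)^2$ are Borel, and $|A|$ is the area of $A$.

### 2.1. Monotone functions and the convex order.

We call $f:[0,1)^2\to\mathbb R$ *monotone* if in each variable it is either non-decreasing throughout or non-increasing throughout.

**Definition 1.** A function $f$ is *split-additive* if there is a monotone region $A$ such that $f(x,y)=g_1(x)+h_1(y)$ on $A$ and $f(x,y)=g_2(x)+h_2(y)$ outside $A$.

Indicators of monotone regions are both monotone and split-additive. So are the payoffs $\max(g(x)+h(y)-K,0)$ and $\max(g(x),h(y))$ when $g$ and $h$ are monotone.

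For integrable random variables, $X\le_{cx}Y$ means that $\mathrm E\,\varphi(X)\le\mathrm E\,\varphi(Y)$ for every convex $\varphi:\mathbb R\to\mathbb R$. This order is preserved by mixtures and by sums of independent terms. We use the following known comparison.

**Lemma 1.** *Let $F_1,\dots,F_b$ be integrable functions on a bounded interval $J$, all non-decreasing or all non-increasing. Draw one uniform point independently in each of $b$ equal subintervals of $J$, and list these points in uniformly random order as $V_1,\dots,V_b$. If $W_1,\dots,W_b$ are independent and uniform on $J$, then $\sum_cF_c(V_c)\le_{cx}\sum_cF_c(W_c)$.*

*Proof.* We may write $V_c=\inf J+|J|(\pi(c)+W_c')/b$, where $\pi$ is a uniform ordering of $0,\dots,b-1$ and the $W'_c$ are independent uniforms on $[0,1)$. Permutation distributions are negatively associated. This property is preserved by independent unions, and by functions of disjoint sets of variables that are all non-decreasing or all non-increasing [10]. So the $F_c(V_c)$ are negatively associated. By [18, Theorem 1], a sum of negatively associated variables is dominated in the convex order by the sum of independent variables with the same marginals. □

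### 2.2. Scrambled nets.

An interval $I=[ab^{-k},(a+1)b^{-k})\subseteq[0,1)$, with $a$ and $k$ non-negative integers, has *depth* $k$. Its *children* $I_0,\dots,I_{b-1}$ are its subintervals of depth $k+1$, in increasing order. An *elementary interval* is a product $I\times J$ of two such intervals. A $(0,m,2)$-net in base $b$ is a set of $n$ points with exactly one point in each elementary interval of area $1/n$.

Nested uniform scrambling [15] attaches an independent uniform permutation $\rho_I$ of $\{0,\dots,b-1\}$ to every interval $I$. It applies to the first coordinate the depth-preserving map $\phi$ defined by $\phi(I_c)=\phi(I)_{\rho_I(c)}$, and it applies an independent copy $\psi$ to the second coordinate. Unless stated otherwise, "scrambled" refers to this method, $\hat\mu_n$ is the resulting estimator, and $N(A)$ is the number of scrambled points in $A$. The MC estimator is $\hat\mu_{mc,n}$.

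It is convenient to index the permutations by the image interval, so we set $\xi_{\phi(I)}=\rho_I$. We define $\eta_J$ from $\psi$ in the same way. Given the permutations of depth less than $k$, the map $\phi$ is a fixed bijection on intervals of depth $k$. Hence the $\xi_I$ and $\eta_J$ are again independent and uniform. Moreover, $\phi^{-1}(I)$ is determined by the $\xi_{I'}$ with $I'\supsetneq I$, and similarly for $\psi^{-1}(J)$.

### 2.3. Tiles, blocks, and the uniform net.

We call an elementary interval a *tile* if its area is $1/n$, and a *block* if its area is $b/n$. A block $Q=I\times J$ splits into $b$ tiles in two ways: into *columns* $I_c\times J$, and into *rows* $I\times J_r$. Tiles of height one are *vertical strips*, and tiles of width one are *horizontal strips*. A tile of width less than one is a column of exactly one block. A tile of height less than one is a row of exactly one block.

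A net determines a permutation $\pi_Q$ for each block $Q$, where $\pi_Q(c)=r$ if the point in column $c$ lies in row $r$. It also determines its abscissas $x_i\in[i/n,(i+1)/n)$ and its ordinates $y_i\in[i/n,(i+1)/n)$, for $0\le i<n$. The next lemma restates a known description of planar nets [1, 13, 19].

**Lemma 2.** *Every choice of the $\pi_Q$, $x_i$ and $y_i$ comes from exactly one net. Changing a single $\pi_Q$ permutes the ordinates of the $b$ points in $Q$ and leaves the other points unchanged.*

*Proof.* Start from a vertical strip. View the current tile as column $c$ of a block $Q$, pass to row $\pi_Q(c)$, and repeat. After $m$ steps this *route* reaches a horizontal strip. Each step is a bijection between the tiles of two shapes, so each tile lies on exactly one route.

Along a route the horizontal sides increase and the vertical sides decrease. The point with the abscissa of the first strip and the ordinate of the last therefore lies in every tile of the route. These $n$ points form a net with the given data. Conversely, the tiles containing a point of a net form a route, which gives uniqueness. Changing $\pi_Q$ only reconnects the $b$ routes through $Q$. □

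**Definition 2.** The *uniform net* is obtained by choosing all $\pi_Q$, $x_i$ and $y_i$ independently and uniformly. Its estimator is $\hat\mu_{unif,n}$.

**Definition 3.** A *tiling* $\mathcal T$ is a partition of $[0,1)^2$ into $n$ tiles, possibly of different shapes. The stratified estimator $\hat\mu_{\mathcal T}$ uses one uniform point in each tile of $\mathcal T$, drawn independently.

### 2.4. The boundary path.

Reflecting a coordinate replaces each digit $d$ by $b-1-d$, apart from a null set. It preserves the distributions of scrambled nets and of the uniform net. When studying a monotone region $A$, we may therefore assume that $\mathbf 1_A$ is non-increasing in both variables.

Let *cell* $(i,r)$ be $[i/n,(i+1)/n)\times[r/n,(r+1)/n)$. Put $r_0=n-1$ and $r_n=0$. For $0<i<n$, let $r_i$ be the largest $r\in\{0,\dots,n-1\}$ with $(i/n,r/n)\in A$, or $0$ if there is none. The $r_i$ are non-increasing. The cells with $r_{i+1}\le r\le r_i$ form the *boundary path* $c_0,\dots,c_{2n-2}$. It runs from the top left cell to the bottom right cell by steps to the east or to the south. We say that a tile or block is *met* if it contains a cell of the path.

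**Lemma 3.** *A tile or block that is not met is either contained in $A$ or disjoint from $A$.*

*Proof.* Cells with $r<r_{i+1}$ are contained in $A$, and cells with $r>r_i$ are disjoint from $A$. Since the $r_i$ are non-increasing, a cell of the first kind never shares a side with a cell of the second kind. A rectangle of cells that avoids the path thus contains cells of only one kind. □

## 3. The distribution does not depend on the net.

Let $\pi_Q$ be the permutations of a fixed net and $\tilde\pi_Q$ those of its scrambled version. From the definitions,

$$\tilde\pi_{I\times J}=\eta_J\circ\pi_{\phi^{-1}(I)\times\psi^{-1}(J)}\circ\xi_I^{-1}.\tag{1}$$

There are two sources of dependence in (1). Blocks of the same shape share the outer factors. In addition, the middle factor depends on scrambling permutations attached to both wider and taller blocks, so the blocks cannot be treated one shape at a time. We deal with both by following the path.

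**Proposition 1.** *For any net and any boundary path, the permutations $\tilde\pi_Q$ of the met blocks are independent and uniform.*

*Proof.* For intervals of depth less than $m$, let $\tau(I)$ be the first $t$ with $c_t\subseteq I\times[0,1)$, and let $\tau'(J)$ be the first $t$ with $c_t\subseteq[0,1)\times J$. Order the variables $\xi_I$ and $\eta_J$ by these times. In case of a tie, put the $\eta$'s before the $\xi$'s, and then put smaller depths first.

The path first enters a met block $Q=I\times J$ at time $\max(\tau(I),\tau'(J))$. Define the *key* of $Q$ to be $\xi_I$ if $\tau(I)\ge\tau'(J)$, and $\eta_J$ otherwise. Distinct met blocks have distinct keys. Indeed, if the key is $\xi_I$, then $Q$ is the unique block with horizontal side $I$ that contains $c_{\tau(I)}$, and similarly for $\eta_J$.

By (1), $\tilde\pi_Q$ is a function of the $\xi_{I'}$ with $I'\supseteq I$ and the $\eta_{J'}$ with $J'\supseteq J$. Since $\tau(I')\le\tau(I)$ and $\tau'(J')\le\tau'(J)$, the key is the last of these variables in our order. It appears in (1) only as one of the two outer factors.

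Now condition on all variables that precede the key of $Q$. Then $\tilde\pi_Q$ is uniform, while the permutations of all met blocks with earlier keys are fixed. Applying this to the met blocks in the order of their keys proves the claim. □

**Theorem 1.** *Let $f$ be split-additive. For every $(0,m,2)$-net in base $b$, the estimator $\hat\mu_n$ obtained by nested uniform scrambling has the same distribution as $\hat\mu_{unif,n}$. In particular, for a monotone region $A$, the distribution of $N(A)$ depends only on $A$, $b$ and $m$.*

*Proof.* Take the boundary path of the region in Definition 1. By Lemma 3, $f$ has the form $g(x)+h(y)$ on each block that is not met. By Lemma 2, changing the permutation of such a block does not change the sum of $f$ over the net. The estimator is therefore a fixed function of the abscissas, the ordinates, and the permutations of the met blocks.

Each strip contains one point, so distinct points have their digits beyond the $m$th scrambled by distinct permutations. Given all scrambling permutations of depth less than $m$, the scrambled $x_i$ and $y_i$ are thus independent and uniform in their intervals. Together with Proposition 1, this shows that the arguments of the fixed function have the same joint distribution as under the uniform net. □

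**Corollary 1.** *For every monotone $f$ and each $k$, the distribution of the $k$th smallest of $f(\mathbf U_1),\dots,f(\mathbf U_n)$ is the same for all scrambled $(0,m,2)$-nets in base $b$.*

*Proof.* This value is at most $u$ exactly when the monotone region $\{f\le u\}$ contains at least $k$ points. □

## 4. Bounds in the convex order.

We first compare the uniform net with stratified sampling, and then transfer the result to scrambled nets. For bounded $f$, the second inequality below is a case of a theorem of Goldstein, Rinott and Scarsini [6, Theorem 4.6].

**Theorem 2.** *For every integrable monotone $f$ and every tiling $\mathcal T$,*

$$\hat\mu_{unif,n}\le_{cx}\hat\mu_{\mathcal T}\le_{cx}\hat\mu_{mc,n}.$$

*Proof.* We use induction on $m$, starting from $m=0$, where all three schemes consist of one uniform point. Let $m\ge1$. A vertical and a horizontal strip always intersect, so $\mathcal T$ cannot contain both (compare [9]). By symmetry, assume that it contains no horizontal strip. Then $\mathcal T$ splits into tilings of the $b$ slabs $[c/b,(c+1)/b)\times[0,1)$.

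In the uniform net, condition on the abscissas and on the permutations of all blocks of width less than one. Following routes backwards, this fixes the abscissa of the point in each column of each block $[0,1)\times J$. The ordinates of the $b$ points in this block are distributed as $V_1,\dots,V_b$ in Lemma 1, independently for different $J$. Since $f$ is monotone in $y$, replacing them by independent uniforms on $J$ can only increase the sum in the convex order.

After this replacement the slabs are independent, and each carries a rescaled uniform $(0,m-1,2)$-net. The induction hypothesis, applied in each slab, gives the first inequality.

For the second, divide the MC points into $n/b$ groups of $b$ and condition on their ordinates. By Lemma 1, stratifying the abscissas within each group can only decrease the sum in the convex order. The resulting set consists of $n/b$ independent uniform points in each slab, and we again apply the induction hypothesis. □

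**Theorem 3.** *Let $\hat\mu_n$ be based on any scrambled $(0,m,2)$-net in base $b$. Let $f$ be monotone and let $\mathcal T$ be any tiling.*

*(i) If $f$ is integrable and split-additive, then $\hat\mu_n\le_{cx}\hat\mu_{\mathcal T}\le_{cx}\hat\mu_{mc,n}$.*

*(ii) If $f$ is square-integrable, then $\mathrm{Var}(\hat\mu_n)\le\mathrm{Var}(\hat\mu_{\mathcal T})\le\mathrm{Var}(\hat\mu_{mc,n})$.*

*Proof.* Part (i) follows from Theorems 1 and 2.

For (ii), the distribution of a randomly chosen pair of points is the same for all scrambled $(0,m,2)$-nets in base $b$ ([12, Proposition 9]; for nets that are not digital, [20, Lemma 3.4 and Theorem 3.6]). So they all give the same mean and variance. The set of occupied cells of the uniform net is uniformly distributed over the finitely many possibilities, and any fixed scramble permutes these possibilities. Scrambling the uniform net therefore leaves its distribution unchanged, which makes it a mixture of scrambled nets. Hence $\mathrm{Var}(\hat\mu_n)=\mathrm{Var}(\hat\mu_{unif,n})$, and Theorem 2 applies. □

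**Remark 1.** The tiling may depend on $f$, so one net does at least as well as the best tiling for each monotone integrand. Part (ii) uses only the pair distribution. It thus also holds for the other scrambles covered by [20, Theorem 3.6], including affine matrix scrambling.

**Corollary 2.** *Label the points of a scrambled $(0,m,2)$-net in uniformly random order, and let $A$ be a monotone region. Then $N(A)\le_{cx}\mathrm{Bin}(n,|A|)$, and for $1\le k\le n$,*

$$P(\mathbf U_1,\dots,\mathbf U_k\in A)\le|A|^k,\qquad P(\mathbf U_1,\dots,\mathbf U_k\notin A)\le(1-|A|)^k.$$

*Proof.* The first claim is Theorem 3(i) for $f=\mathbf 1_A$. The first probability equals $\mathrm E\binom{N(A)}k/\binom nk$. The sequence $j\mapsto\binom jk$ is convex, and for a binomial count this ratio equals $|A|^k$. The complement of $A$ is also a monotone region, which gives the last inequality. □

Anchored boxes are monotone regions. In the terminology of [2], these point sets therefore have $\mathcal C_0^2$-correlation number one.

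**Corollary 3.** *Let $f$ be monotone with values in $[0,1]$, and put $\nu=b^{\lfloor m/2\rfloor}+b^{\lceil m/2\rceil}-1$. For every scrambled $(0,m,2)$-net and every $\varepsilon>0$,*

$$P(|\hat\mu_n-\mu(f)|\ge\varepsilon)\le2\exp(-2n^2\varepsilon^2/\nu).$$

*For even $m$, this is at most $2\exp(-n^{3/2}\varepsilon^2)$.*

*Proof.* Let $\mathcal T$ be the $b^{\lfloor m/2\rfloor}\times b^{\lceil m/2\rceil}$ grid. A boundary path meets $\nu$ of its tiles. By Lemma 3, the stratified count in a monotone region $A$ is a constant plus $\nu$ independent Bernoulli variables. Theorem 3(i) and Hoeffding's bound [8] give

$$\mathrm E\,e^{t(N(A)-n|A|)}\le e^{\nu t^2/8},\qquad t\in\mathbb R.$$

Since $f=\int_0^1\mathbf 1_{\{f>u\}}du$, Jensen's inequality gives the same bound for $n(\hat\mu_n-\mu(f))$. Markov's inequality with $t=\pm4n\varepsilon/\nu$ finishes the proof. □

## 5. Normal approximation.

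We now show that $N(A)$ is an additive functional of a Markov chain that forgets its state with probability at least $1/2$ at each step. By Theorem 1, we may work with the uniform net. We fix $A$ and its boundary path.

### 5.1. The chain of corner tiles.

By convention, the path enters $c_0$ from the west and leaves $c_{2n-2}$ to the east. It visits each met tile or block during a single time interval, entering from the west or north and leaving to the east or south. This gives four *types*: WE, NS, WS and NE. Tiles of type WS or NE are *corner tiles*. All vertical strips have type WE. The top horizontal strip has type WS, the bottom one has type NE, and the others have type NS.

**Lemma 4.** *There are distinct blocks $Q_1,\dots,Q_L$ and distinct corner tiles $R_0,\dots,R_L$, with $R_0$ the top strip and $R_L$ the bottom strip, such that for $1\le\ell\le L$:*

*(i) $R_{\ell-1}$ is the first met column of $Q_\ell$ if it has type NE, and the first met row if it has type WS;*

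*(ii) $R_\ell$ is the last met row of $Q_\ell$ if it has type NE, and the last met column if it has type WS;*

*(iii) all other met columns of $Q_\ell$ have type WE, and all other met rows have type NS.*

*Proof.* Let $R$ be a corner tile other than the bottom strip. If $R$ has type NE, then its width is less than one, and we let $Q$ be the block having $R$ as a column. The path enters $Q$ from the north through $R$. If $R$ has type WS, then its height is less than one, and we let $Q$ be the block having $R$ as a row. The path enters $Q$ from the west through $R$. Define the *successor* $R'$ to be the last met row of $Q$ if the path leaves $Q$ to the east, and the last met column otherwise.

Suppose the path leaves $Q$ to the east. If it entered the row $R'$ from the west, then $Q$ would be entered from the west through $R'$, so that $R'=R$ would have type WS. This is impossible, so $R'$ has type NE. Symmetrically, $R'$ has type WS if the path leaves $Q$ to the south.

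A column of $Q$ can be entered from the north only if it is $R$, and left to the south only if it is $R'$. Hence the other met columns have type WE. Likewise, the other met rows have type NS.

The tile $R'$ and its type determine $Q$, and $Q$ determines both $R$ and $R'$. So the successor map is injective. The top strip has type WS and is not a column, so it is not a successor. The sequence of successors starting from it therefore never repeats, and it must end at the bottom strip. □

### 5.2. A Markov representation.

**Proposition 2.** *For the uniform net, there are independent random elements $\omega_0,\dots,\omega_{L+1}$, events $E_\ell\in\sigma(\omega_\ell)$ with $P(E_\ell)\le1/b$, and states $Z_{-1},Z_0,\dots,Z_{L+1}$ with the following properties. The state $Z_{-1}$ is constant. We have $Z_\ell=Z_{\ell-1}$ on $E_\ell$, while outside $E_\ell$ the state $Z_\ell$ is a function of $\omega_\ell$. Finally,*

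$$N(A)=\text{constant}+\sum_{\ell=0}^{L+1}h_\ell(Z_{\ell-1},\omega_\ell),\qquad 0\le h_\ell\le b.\tag{2}$$

*Proof.* *Step 1: decomposing the count.* Write $\equiv$ for equality up to a non-random constant. For a met tile or block $B$, let $\Sigma(B)$ be the sum of $N(A\cap B')$ over the met $B'$ that have the same shape as $B$ and are visited no later than $B$.

By Lemma 3, tiles that are not met contribute constants. So $\Sigma(Q)\equiv\Sigma(R)$ when $R$ is the last met row or column of $Q$. When $R$ is the first met row or column, we have instead $\Sigma(Q)-N(A\cap Q)\equiv\Sigma(R)-N(A\cap R)$. Lemma 4 then gives

$$\Sigma(R_\ell)\equiv\Sigma(R_{\ell-1})+N(A\cap Q_\ell)-N(A\cap R_{\ell-1}).$$

Since $\Sigma(R_0)=N(A\cap R_0)$ and $\Sigma(R_L)=N(A)$, summing over $\ell$ yields

$$N(A)\equiv\sum_{\ell=1}^LN\big(A\cap(Q_\ell\setminus R_\ell)\big)+N(A\cap R_L).\tag{3}$$

*Step 2: the states.* We label each column and row of $Q_\ell$ other than $R_{\ell-1}$ and $R_\ell$. A tile that is not met gets the symbol "in" or "out", according to Lemma 3. A column of type WE gets the abscissa of its point. A row of type NS gets the ordinate of its point. For $1\le\ell\le L$, let $\omega_\ell$ consist of these labels and $\pi_{Q_\ell}$. Put $\omega_0=y_{n-1}$ and $\omega_{L+1}=y_0$.

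Set $Z_0=\omega_0$. For $1\le\ell\le L$, give $R_{\ell-1}$ the label $Z_{\ell-1}$, and let $Z_\ell$ be the label of the tile that $\pi_{Q_\ell}$ matches with $R_\ell$. By induction and Lemma 4, $Z_\ell$ is either a symbol that correctly states whether the point of $R_\ell$ is in $A$, or a coordinate of that point. This coordinate is the abscissa if $R_\ell$ has type NE, and the ordinate if it has type WS.

Each point of $Q_\ell\setminus R_\ell$ lies in a labeled column and a labeled row. Either one of the two labels is a symbol, or they are the two coordinates of the point. In both cases they determine whether the point is in $A$. So the $\ell$th term of (3) is a function of $(Z_{\ell-1},\omega_\ell)$ with values in $[0,b]$. The final term is a function of $(Z_L,\omega_{L+1})$. This proves (2), with $h_0=0$.

For $1\le\ell\le L$, let $E_\ell$ be the event that $\pi_{Q_\ell}$ matches $R_{\ell-1}$ with $R_\ell$. Its probability is $1/b$ if one of these tiles is a row and the other a column, and $0$ otherwise. Take $E_0=E_{L+1}=\emptyset$, and take $Z_{-1}$ and $Z_{L+1}$ constant.

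*Step 3: independence.* We show that the $\omega_\ell$ depend on disjoint sets of the independent variables in Definition 2. Call a block *flat* if it has exactly one met row and that row has type WE. Call it *steep* if it has exactly one met column and that column has type NS. No block is both. Neither kind has a corner tile among its rows and columns, so no $Q_\ell$ is flat or steep.

Let $C=I\times J$ be a tile of type WE. The part of the path in $I\times[0,1)$ lies in $C$. If a met block has its horizontal side contained in $I$, then its rows are at least as tall as $C$, so the block is flat. Now follow the route of $C$ backwards to a vertical strip. This uses only blocks $I'\times J'$ with $I'\subseteq I$ and $J'\supseteq J$, all of which are met. Hence the abscissa of the point in $C$ depends only on the $x_i\in I$ and on flat blocks with horizontal side contained in $I$.

Next, let $C=I\times J$ and $C'=I'\times J'$ be columns of type WE of blocks in the chain, with $I'\subseteq I$. If $I'\subsetneq I$, then the block having $C'$ as a column is flat, which is impossible. If $I'=I$, then $C'=C$, because $C$ is the only met tile with horizontal side $I$. Distinct such columns therefore have disjoint horizontal sides, and their labels use disjoint sets of variables.

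Symmetrically, the labels of the rows of type NS use disjoint sets of steep blocks and ordinates. These rows touch neither the top nor the bottom of the square, so they do not use $y_{n-1}$ or $y_0$. Since the $Q_\ell$ are distinct, the $\omega_\ell$ are independent. □

### 5.3. The Berry–Esseen bound.

Dolgopyat and Hafouta [3] proved Berry–Esseen bounds for uniformly elliptic inhomogeneous Markov chains, with no assumption on the rate of growth of the variance. Our chain need not be uniformly elliptic, so we prove the estimate we need directly. The proof, given in the appendix, starts from a martingale decomposition, as in [17].

**Lemma 5.** *Let $Y=\sum_\ell h_\ell(Z_{\ell-1},\omega_\ell)$ have the structure described in Proposition 2. Put $\sigma^2=\mathrm{Var}(Y)$ and $\delta=1/(120b)$. On the complex disc $|t|<\delta$ we have $\mathrm E\,e^{t(Y-\mathrm EY)}=e^{\Lambda(t)}$, where $\Lambda$ is analytic and $|\Lambda(t)|\le57\sigma^2|t|^2$.*

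**Theorem 4.** *There is an absolute constant $C$ with the following property. For every scrambled $(0,m,2)$-net in base $b$ and every monotone region $A$ with $\sigma^2=\mathrm{Var}(N(A))>0$,*

$$\frac{3}{32\sigma+8}\le\sup_{z\in\mathbb R}\left|P\left(\frac{N(A)-n|A|}{\sigma}\le z\right)-\Phi(z)\right|\le\frac{Cb}{\sigma},\tag{4}$$

*where $\Phi$ is the standard normal distribution function.*

*Proof.* By Theorem 1 and Proposition 2, Lemma 5 applies to $N(A)$. By Cauchy's estimates, the coefficient of $t^j$ in $\Lambda$ has modulus at most $57\sigma^2\delta^{2-j}$. Thus

$$|\Lambda(t)-\sigma^2t^2/2|\le114\,\sigma^2|t|^3/\delta\qquad\text{for }|t|\le\delta/2.$$

Take $t=iu/\sigma$ with $|u|\le T:=\delta\sigma/456$. The right side is then at most $u^2/4$. The characteristic function $\chi$ of the standardized count therefore satisfies

$$|\chi(u)-e^{-u^2/2}|\le\frac{114|u|^3}{\delta\sigma}e^{-u^2/4}.$$

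Esseen's smoothing inequality [4, Section XVI.3] bounds the supremum in (4) by

$$\frac1\pi\int_{-T}^T\frac{|\chi(u)-e^{-u^2/2}|}{|u|}\,du+\frac{24}{\pi\sqrt{2\pi}\,T},$$

which gives the upper bound.

By Chebyshev's inequality, a set of at most $4\sigma+1$ integers carries probability at least $3/4$. So $N(A)$ has an atom of mass at least $3/(16\sigma+4)$. Since $\Phi$ is continuous, the supremum is at least half of this mass. □

For fixed $b$, along any sequence of nets and monotone regions, the count is thus asymptotically normal if and only if its variance tends to infinity. The next result, proved in the appendix, gives the rate in a common case.

**Proposition 3.** *Fix $b$ and a monotone region $A$. Suppose that the boundary of $A$ contains an arc in $(0,1)^2$ that is the graph of a $C^1$ function with non-vanishing derivative. Then, as $m\to\infty$, $\sigma^2$ has exact order $n^{1/2}$ and the supremum in (4) has exact order $n^{-1/4}$.*

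## 6. The role of the assumptions.

We now show what can fail for general monotone functions, for other scrambles, and in higher dimension.

**Example 1 (general monotone functions).** Let $b=2$ and $m=3$. Let $w(x)=1$ if $\lfloor4x\rfloor$ is odd, and $w(x)=0$ otherwise. The function

$$f(x,y)=2\lfloor4x\rfloor+w(x)\big(\mathbf 1_{y\ge1/4}+\mathbf 1_{y\ge3/4}\big)$$

is non-decreasing in both variables. The four quadrants of the square are blocks. The sum of $f$ over any net is $26+K$, where $K$ is the number of quadrants whose permutation is the identity.

By (1), scrambling preserves the product of the signs of these four permutations, and hence the parity of $K$. By Lemma 2, both parities occur. So Theorem 1 does not extend to all monotone functions.

If all four permutations are initially the identity, then $P(K=4)=1/8$ after scrambling. For the tiling by $\frac14\times\frac12$ rectangles, the sum is distributed as $26+\mathrm{Bin}(4,1/2)$, which equals $30$ with probability $1/16$. Applying the convex function $\max(s-29,0)$ to the sum $s$ shows that the first inequality in Theorem 3(i) does not extend either.

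**Example 2 (affine matrix scrambling).** This example is in the spirit of [21]. Let $m=1$, let $b\ge127$ be prime, and take the net $\{(i/b,i/b):0\le i<b\}$. Affine matrix scrambling makes its single permutation a uniform affine bijection modulo $b$. For $A=[0,3/b)^2$, the identity puts three points in $A$. Hence

$$\mathrm E\binom{N(A)}3\ge\frac1{b(b-1)}>\frac{729}{6b^3}>\binom b3|A|^3.$$

So Corollary 2 fails for this scramble, although its pair distribution is the same as under nested uniform scrambling.

**Example 3 (dimension three).** For a Latin square $\lambda$ on $\{0,1,2,3\}$, the points

$$\left(\frac i4+\frac j{16},\ \frac j4+\frac i{16},\ \frac{\lambda(i,j)}4+\frac i{16}\right),\qquad0\le i,j\le3,$$

form a $(0,2,3)$-net in base $4$. Scrambling sends two random rows, two random columns and two random symbols to the digits $\{0,1\}$. The box $[0,1/2)^3$ receives four points exactly when these choices form a $2\times2$ Latin subsquare. The addition tables of $\mathbb Z_2^2$ and $\mathbb Z_4$ have $12$ and $4$ such subsquares, respectively. The corresponding probabilities are $12/216$ and $4/216$, so the distribution of the count depends on the net.

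## 7. Conclusion.

We have shown that along any monotone curve, a nested uniformly scrambled $(0,m,2)$-net has the same local permutations, in distribution, as a uniformly random net (Proposition 1). As a consequence, the count in a monotone region has a distribution that does not depend on the net (Theorem 1). This count is dominated in the convex order by that of every tiling (Theorem 3), and for fixed $b$ it is approximately normal at the best possible rate (Theorem 4).

For general square-integrable monotone functions under nested uniform scrambling, we compared variances only. Example 1 shows that the comparison with tilings cannot be strengthened to the convex order. We have not determined whether $\hat\mu_n\le_{cx}\hat\mu_{mc,n}$ nevertheless holds for all integrable monotone $f$. The uniform net does have this property (Theorem 2), and it can be generated from $mb^{m-1}$ random permutations. It would also be of interest to know whether Corollary 2 holds for anchored boxes when $s\ge3$.

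## Appendix

*Proof of Lemma 5.* Write $p_\ell=P(E_\ell)\le1/2$ and $\operatorname{osc}g=\sup_{z,z'}|g(z)-g(z')|$. For bounded complex-valued $g$, the transition operator $P_\ell g(z)=\mathrm E[g(Z_\ell)\mid Z_{\ell-1}=z]$ equals $p_\ell g(z)$ plus a constant. Hence $\operatorname{osc}P_\ell g\le\frac12\operatorname{osc}g$. If $\mathrm E\,g(Z_\ell)=0$, then $P_\ell g(Z_{\ell-1})$ is centered, and

$$\|P_\ell g(Z_{\ell-1})\|_2^2\le p_\ell^2\,\|g(Z_{\ell-1})\|_2^2\le p_\ell\,\|g(Z_\ell)\|_2^2\le\tfrac12\|g(Z_\ell)\|_2^2.\tag{5}$$

The middle inequality holds because $Z_\ell=Z_{\ell-1}$ on $E_\ell$, and $E_\ell$ is independent of $Z_{\ell-1}$.

Let $u_\ell(z)=\mathrm E[\sum_{j>\ell}h_j\mid Z_\ell=z]$. Then $\operatorname{osc}u_{\ell-1}\le b+\frac12\operatorname{osc}u_\ell$, so $\operatorname{osc}u_\ell\le2b$ for all $\ell$. The variables

$$D_\ell=h_\ell(Z_{\ell-1},\omega_\ell)+u_\ell(Z_\ell)-u_{\ell-1}(Z_{\ell-1})$$

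are martingale differences with sum $Y-\mathrm EY$. Each is a function of $(Z_{\ell-1},\omega_\ell)$, and $|D_\ell|\le3b$. With $d_\ell=\|D_\ell\|_2$, we have $\sum_\ell d_\ell^2=\sigma^2$.

Fix $|t|<\delta$, so that $|tD_\ell|\le1/40$. Define

$$G_\ell(z)=\mathrm E\Big[\exp\Big(t\sum_{j\ge\ell}D_j\Big)\,\Big|\,Z_{\ell-1}=z\Big],\qquad M_\ell=\mathrm E\,G_\ell(Z_{\ell-1}).$$

We show by backward induction that $M_\ell\ne0$ and that $g_\ell=G_\ell/M_\ell-1$ has oscillation at most $1$. Since $\mathrm E\,g_\ell(Z_{\ell-1})=0$, this also gives $|g_\ell|\le1$. Put $v_\ell=\|g_\ell(Z_{\ell-1})\|_2$. The induction starts from $G_{L+2}=1$.

Assume the claim for $\ell+1$. Then $G_\ell/M_{\ell+1}=1+P_\ell g_{\ell+1}+r$, where

$$r(z)=\mathrm E\big[(e^{tD_\ell}-1)(1+g_{\ell+1}(Z_\ell))\mid Z_{\ell-1}=z\big].$$

For $|w|\le1/40$ we have $|e^w-1|\le2|w|$ and $|e^w-1-w|\le|w|^2$. Hence $|r|\le1/10$ and $\|r(Z_{\ell-1})\|_2\le4|t|d_\ell$. Let $\epsilon_\ell=\mathrm E\,r(Z_{\ell-1})$. Using $\mathrm ED_\ell=0$ and the Cauchy–Schwarz inequality, we get

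$$|\epsilon_\ell|\le|t|^2d_\ell^2+2|t|d_\ell v_{\ell+1}.\tag{6}$$

Since $|\epsilon_\ell|\le1/10$, we have $M_\ell=(1+\epsilon_\ell)M_{\ell+1}\ne0$ and

$$g_\ell=\frac{P_\ell g_{\ell+1}+r-\epsilon_\ell}{1+\epsilon_\ell}.$$

Thus $\operatorname{osc}g_\ell\le\frac{10}9(\frac12+\frac15)<1$, which completes the induction.

The same formula and (5) give

$$v_\ell\le\tfrac{10}9\big(2^{-1/2}v_{\ell+1}+4|t|d_\ell\big)\le\tfrac45v_{\ell+1}+5|t|d_\ell.$$

By Minkowski's inequality, $(\sum_\ell v_\ell^2)^{1/2}\le25|t|\sigma$. Summing (6) then gives $\sum_\ell|\epsilon_\ell|\le51|t|^2\sigma^2$.

Each $\epsilon_\ell=M_\ell/M_{\ell+1}-1$ is analytic in $t$. Set $\Lambda=\sum_\ell\log(1+\epsilon_\ell)$, with principal logarithms. Then $e^{\Lambda}=M_0=\mathrm E\,e^{t(Y-\mathrm EY)}$ and $|\Lambda|\le\frac{10}9\cdot51|t|^2\sigma^2\le57|t|^2\sigma^2$. □

*Proof of Proposition 3.* Theorem 3(ii), applied to the grid used for Corollary 3, gives $\sigma^2\le\nu/4=O(n^{1/2})$.

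For the lower bound, let $j=\lceil m/2\rceil$. Owen's formula [16] writes $n\mathrm{Var}(\hat\mu_n)$ as $\sum\Gamma_{u,\kappa}\sigma^2_{u,\kappa}$, where the $\sigma^2_{u,\kappa}$ are the squared norms of the base $b$ Haar components of the integrand. The gains $\Gamma_{u,\kappa}$ are non-negative, and they equal $1$ when $|\kappa|\ge m$. Keep only the terms with $u=\{1,2\}$ and $\kappa_1,\kappa_2\ge j$. On each elementary square $S$ of side $b^{-j}$, these components add up to $\mathbf 1_A$ minus its best additive approximation on $S$. Therefore

$$\sigma^2\ge nb^{-2j}\sum_S\iota(S)\ge b^{-1}\sum_S\iota(S),$$

where $\iota(S)$ is the squared $L^2$ distance from $\mathbf 1_A$ to the additive functions, after $S$ is rescaled to the unit square.

Fix a compact subarc in the interior of the given arc. Since $A$ is monotone, near this subarc it coincides with one side of the graph, up to a null set. For each vertical midline of the grid that crosses the subarc, select a square whose closure contains the crossing point. The number of selected squares has order $b^j$.

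After rescaling, the indicator of $A$ on a selected square is within $o(1)$ in $L^2$, uniformly, of the indicator of a half-plane. The boundary of this half-plane meets the closed vertical midline of the unit square, and its slope lies in a fixed compact subset of $\mathbb R\setminus\{0\}$. These half-plane indicators form a compact subset of $L^2$. None of them is additive, because its boundary is oblique and passes through the interior of the square. So for large $m$, $\iota(S)$ is bounded below by a positive constant on the selected squares.

This gives $\sigma^2\ge c\,n^{1/2}$ for some $c>0$. The statement about the supremum follows from (4). □

## References

[1] Bilyk D, Feldheim N (2015) The two-dimensional small ball inequality and binary nets. arXiv:1511.07326.

[2] Doerr B, Gnewuch M (2021) On negative dependence properties of Latin hypercube samples and scrambled nets. *Journal of Complexity* 67:101589.

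[3] Dolgopyat D, Hafouta Y (2023) A Berry–Esseen theorem and Edgeworth expansions for uniformly elliptic inhomogeneous Markov chains. *Probability Theory and Related Fields* 186:439–476.

[4] Feller W (1971) *An Introduction to Probability Theory and Its Applications*, volume II (New York: Wiley), second edition.

[5] Gnewuch M, Hebbinghaus N (2021) Discrepancy bounds for a class of negatively dependent random points including Latin hypercube samples. *Annals of Applied Probability* 31:1944–1965.

[6] Goldstein L, Rinott Y, Scarsini M (2011) Stochastic comparisons of stratified sampling techniques for some Monte Carlo estimators. *Bernoulli* 17:592–608.

[7] Hoeffding W (1956) On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics* 27:713–721. (The second inequality of Theorem 2 for indicators.)

[8] Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30.

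[9] Janson S, Randall D, Spencer J (2002) Random dyadic tilings of the unit square. *Random Structures & Algorithms* 21:225–251.

[10] Joag-Dev K, Proschan F (1983) Negative association of random variables with applications. *Annals of Statistics* 11:286–295.

[11] Matoušek J (1998) On the $L_2$-discrepancy for anchored boxes. *Journal of Complexity* 14:527–556. (The affine matrix scrambling of Remark 1 and Example 2.)

[12] Lemieux C (2018) Negative dependence, scrambled nets, and variance bounds. *Mathematics of Operations Research* 43:228–251.

[13] Leobacher G, Pillichshammer F, Schell T (2015) Construction algorithms for plane nets in base $b$. arXiv:1506.03201.

[14] Loh WL (2003) On the asymptotic distribution of scrambled net quadrature. *Annals of Statistics* 31:1282–1324.

[15] Owen AB (1995) Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. Niederreiter H, Shiue PJS, eds., *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*, 299–317 (New York: Springer).

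[16] Owen AB (1997) Monte Carlo variance of scrambled net quadrature. *SIAM Journal on Numerical Analysis* 34:1884–1910.

[17] Sethuraman S, Varadhan SRS (2005) A martingale proof of Dobrushin's theorem for non-homogeneous Markov chains. *Electronic Journal of Probability* 10:1221–1235.

[18] Shao QM (2000) A comparison theorem on moment inequalities between negatively associated and independent random variables. *Journal of Theoretical Probability* 13:343–356.

[19] Suzuki K, Goda T (2025) Hidden low-discrepancy structures in random point sets. arXiv:2512.15007.

[20] Wiart J, Lemieux C, Dong GY (2021) On the dependence structure and quality of scrambled $(t,m,s)$-nets. *Monte Carlo Methods and Applications* 27:1–26.

[21] Wnuk M, Gnewuch M, Hebbinghaus N (2019) On negatively dependent sampling schemes, variance reduction, and probabilistic upper discrepancy bounds. arXiv:1904.10796.
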